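\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{An Arcsine Law for the Number of Homotopy Steps\\ in Box Constrained Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The APP-Hom method of Wang, Yu and Chen reduces a box constrained quadratic program (BQP) to proximal subproblems with Hessian $Q+\gamma I$, and solves each of them by tracking a piecewise linear homotopy path. We ask how the number of tracking steps depends on $\gamma$. Let the direction of the homotopy be uniformly random, and take the worst $n$-dimensional BQP whose Hessian has condition number at most a fixed $\kappa>1$. We prove that the expected number of steps is $n^{3/2+\theta}$, within a factor $O(\ln^2 n)$ from above and below, where $\sin\pi\theta=(\kappa-1)/(\kappa+1)$. For proximal subproblems with $\|Q\|/\gamma\le\beta<1$ the exponent is therefore exactly $\frac32+\frac1\pi\arcsin\beta$. The upper bound is uniform in the linear term and the box, needs no nondegeneracy, and holds from any warm start if the path is bent once at a random point. Its proof is a contraction argument in a fractional Sobolev space. The original deterministic direction can need exponentially many steps for every $\kappa>1$.

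\medskip\noindent
\textbf{Keywords} box constrained quadratic programming $\cdot$ homotopy $\cdot$ parametric active-set method $\cdot$ proximal point algorithm $\cdot$ condition number

\noindent
\textbf{Mathematics Subject Classification} 90C20 $\cdot$ 90C31 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Our subject is the box constrained quadratic program (BQP)
\begin{equation}\label{bqp}
\min\ \{\tfrac12x^TQx+r^Tx \mid l\le x\le u\},
\end{equation}
with $Q\in\R^{n\times n}$ symmetric and $-\infty\le l_j<u_j\le+\infty$. Wang, Yu and Chen \cite{WYC} solve it by an accelerated proximal point (PP) iteration. A PP step from $x^k$ is the strictly convex problem
\begin{equation}\label{sub}
\min\ \{\tfrac12z^THz+f^Tz \mid l\le z\le u\},
\end{equation}
where $H=Q+\gamma I\succ0$ and $f=r-\gamma x^k$. They treat (\ref{sub}) by a homotopy, a form of the parametric active-set method \cite{Best,qpOASES}. A direction $w$ is chosen so that the solution $z(t)$ of
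\begin{equation}\label{pqp}
\min\ \{\tfrac12z^THz+(f+tw)^Tz \mid l\le z\le u\}
\end{equation}
is known at $t=1$, and $z(t)$ is tracked down to $t=0$. Each breakpoint of the path costs one step.

By increasing $\gamma$, the user can bring the condition number $\kappa$ of $H$ as close to $1$ as desired. At $\kappa=1$ the variables decouple and there are at most $2n$ steps. The effect of $\gamma$ on the outer iteration is estimated in \cite{WYC}. We ask for its effect on the inner one: \emph{how many steps does the homotopy take, in terms of $n$ and $\kappa$ alone?}

Without a restriction on $H$, solution paths can be exponentially long. This was shown by Murty \cite{Murty} and Fathi \cite{Fathi} for complementary pivoting, and in \cite{GJM,MY} for regularization paths. At the other extreme, a specially chosen direction gives linearly many steps for certain classes of matrices, such as diagonally dominant ones \cite{PC,PH}. For a dense $Q$, however, diagonal dominance may require $\gamma$ of order $\sqrt n\,\|Q\|$.

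Polynomial bounds are also known when the data are random \cite{Todd} or randomly perturbed \cite{LS}, but these do not apply to a given instance. Methods of Tardos type solve convex quadratic programs in a number of operations independent of the linear term and the right-hand side \cite{GS}, but they do not follow (\ref{pqp}).

The closest work we know concerns the shadow simplex method with a random objective path \cite{BR,DH}. Building on \cite{BD}, Dadush and H\"ahnle \cite{DH} consider a fan whose cones each contain a ball of radius $\tau$ centered on the unit sphere. They show that a random segment $[c+\alpha X,c+X]$ crosses at most $\frac{2n}{\tau}\ln\frac1\alpha$ facets in expectation. This bound diverges as the target $c$ is approached, so their algorithm stops early, fixes one constraint and restarts. For (\ref{pqp}) on the orthant we have $\tau=n^{-1/2}$ even when $H=I$, so $n$ such rounds give a bound no better than $O(n^{5/2}\ln n)$.

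In this paper we count the steps along the whole ray $0<t<\infty$, without restarts, and determine the exact exponent. Let $\mathcal N(n,\kappa)$ be the expected number of steps for a uniformly random direction, maximized over all $f,l,u$ and all $H\succ0$ of condition number at most $\kappa$. For every $\kappa>1$ and all large $n$ we prove
\begin{equation}\label{main}
c_\kappa\,\frac{n^{3/2+\theta}}{\ln^2n}\ \le\ \mathcal N(n,\kappa)\ \le\ C_\kappa\,n^{3/2+\theta}\ln^2n,
\qquad \theta=\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}.
\end{equation}
Thus the exponent takes every value in $(\frac32,2)$. For PP subproblems it is $5/3$ when $\gamma=2\|Q\|$, and $7/4$ when $\gamma=\sqrt2\,\|Q\|$.

The main step is a deterministic maximal inequality for the rescaled solution path (Lemma~\ref{maximal}). It is a nonlinear relative of the power bounds for LU factors due to Feischl \cite{Feischl} and Gantumur \cite{Gantumur}. We obtain it by regarding the entire path as a fixed point in a fractional Sobolev space. The idea of choosing the norm by a causal Fourier multiplier comes from the stability theory of Zames and Falb \cite{ZF}.

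Section~2 puts the optimality conditions in fixed point form. Section~3 proves the upper bound in (\ref{main}), and Section~4 applies it to a warm-started algorithm. Section~5 gives the matching examples, and shows that the direction used in \cite{WYC} admits no polynomial bound.

\section{Optimality conditions}

Throughout, $n\ge2$, $\kappa>1$, $\theta\in(0,\frac12)$ is as in (\ref{main}), and $C,c$ denote positive constants that depend only on $\kappa$. Norms of vectors are Euclidean, and $\xi_\pm=\max(\pm\xi,0)$. Let $\Pi$ be the projection onto the box, and put
\[
\lambda(t)=Hz(t)+f+tw,\qquad p(t)=z(t)-\lambda(t).
\]
The Karush--Kuhn--Tucker (KKT) conditions of (\ref{pqp}) say that $z(t)=\Pi(p(t))$.

A \emph{bound} is a pair $(j,e)$ with $e\in\{l_j,u_j\}$ finite. An \emph{event} is a triple $(t,j,e)$ with $t>0$, $z_j(t)=e$ and $\lambda_j(t)=0$, or equivalently $p_j(t)=e$. Events are the occasions on which the tracking procedure of \cite{WYC} stops and updates its active set. We write $N(w)$ for their number. Since $N$ depends only on the direction of $w$, we have
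\[
\mathcal N(n,\kappa)=\sup\{\E N(g)\mid \operatorname{cond}(H)\le\kappa,\ f,l,u\text{ arbitrary}\},
\]
where $g$ is a standard Gaussian vector in $\R^n$.

Multiplying $H$ and $f$ by a positive number only rescales $t$. In Sections~2--4 we may therefore assume $\kappa^{-1/2}I\preceq H\preceq\kappa^{1/2}I$. The reflection $S=2\Pi-I$ is nonexpansive. Substituting $z=(p+S(p))/2$, as in the modulus method \cite{Bokhoven}, turns the KKT conditions into
\begin{equation}\label{fix}
p(t)=MS(p(t))-(I+M)(f+tw),
\end{equation}
where
\[
M=(I+H)^{-1}(I-H),\qquad \|M\|\le\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

The hyperplanes $p_j=e$ cut $\R^n$ into finitely many closed cells. On each cell $\Pi$ agrees with an affine map $\tilde\Pi$, and $\tilde S=2\tilde\Pi-I$ is nonexpansive on all of $\R^n$. With $\tilde S$ in place of $S$, equation (\ref{fix}) has a unique solution, which is affine in $t$. Hence $p(t)$ is piecewise affine with finitely many pieces.

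We define the \emph{margins}, the \emph{rescaled path} and its length by
\[
\mu_{j,e}=|p_j(0)-e|,\qquad v(t)=\frac{p(t)-p(0)}{t},\qquad L=\int_0^\infty\|v'(t)\|\,dt .
\]

\begin{lemma}\label{speed}
Let $w\neq0$ and $R=\sqrt\kappa\,\|w\|$. Then $\|v(t)\|\le R$ for all $t>0$. Except at finitely many $t$,
\begin{equation}\label{vprime}
\|v'(t)\|\le\frac{2R}{t}\qquad\text{and}\qquad
\|v'(t)\|\le(\sqrt\kappa-1)\sum_{(j,e)}\frac{\mu_{j,e}}{t^2}\,1\{\mu_{j,e}\le t|v_j(t)|\}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{fix}), $p$ is Lipschitz with constant $\frac{1+\rho}{1-\rho}\|w\|=R$. This gives $\|v\|\le R$, and also the first estimate because $v'=(p'-v)/t$.

Consider a piece on which $p(t)=p^0+tp^1$ lies in one cell. There $v'(t)=-(p^0-p(0))/t^2$. The vector $p^0$ solves (\ref{fix}) at $t=0$ with $\tilde S$ in place of $S$, so
\[
p^0-p(0)=M\big(\tilde S(p^0)-\tilde S(p(0))\big)+2M(\tilde\Pi-\Pi)(p(0)).
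\]
Since $2\rho/(1-\rho)=\sqrt\kappa-1$, we get $\|p^0-p(0)\|\le(\sqrt\kappa-1)\|(\tilde\Pi-\Pi)(p(0))\|$.

The scalar function $\tilde\Pi_j-\Pi_j$ vanishes on the $j$th side of the cell, which contains $p_j(t)$, and its slope changes by $\pm1$ at each bound. Its absolute value at $p_j(0)$ is thus at most the sum of $\mu_{j,e}$ over the $e$ lying between $p_j(t)$ and $p_j(0)$, ends included. Each such $e$ has $\mu_{j,e}\le t|v_j(t)|$.
\end{proof}

\section{Homotopy path and number of steps}

To allow for warm starts, we take in this section
\begin{equation}\label{law}
w=\bar w+g,\qquad \bar w\text{ deterministic},\quad\|\bar w\|\le\sqrt n .
\end{equation}
By the Cauchy--Schwarz inequality, $\E[\|g\|\|w\|]\le\sqrt2\,n$.

\subsection{From steps to length}

The first lemma compares the density on a wall with the probability of one of its sides, a device also used in \cite{BD,DH}.

\begin{lemma}\label{cross}
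$\E N(w)\le 2n+2\,\E[\|g\|L]$.
\end{lemma}

\begin{proof}
Fix a finite lower bound $l_j$ and condition on all $w_i$ with $i\ne j$. Let $\tilde z(t)$ solve (\ref{pqp}) with the extra constraint $z_j=l_j$. It does not depend on $w_j$, and neither does
\[
\phi(t)=-(H\tilde z(t)+f)_j/t .
\]
By the KKT conditions, $z_j(t)=l_j$ if and only if $w_j\ge\phi(t)$. In that case $z(t)=\tilde z(t)$ and $\lambda_j(t)=t(w_j-\phi(t))$. So the events of the bound $(j,l_j)$ are the solutions of $\phi(t)=w_j$.

The function $\phi$ is continuous, and has the form $c_1+c_2/t$ on each of finitely many intervals. If $\varrho$ is the density of $w_j$, a change of variables on each interval shows that the conditional mean number of solutions is $\int_0^\infty\varrho(\phi)|\phi'|\,dt$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma(l_j-p_j(0))\le0$. We have $|\phi'|=2(\varsigma\phi')_+-\varsigma\phi'$ and $|\int_0^\infty\varrho(\phi)\phi'\,dt|\le1$. Hence the conditional mean is at most
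\begin{equation}\label{half}
1+2\int_0^\infty\varrho(\phi)(\varsigma\phi')_+\,dt .
\end{equation}

Where $w_j>\phi(t)$, that is, where $p_j(t)<l_j$, we have $v_j=(l_j-p_j(0))/t-w_j+\phi$. There $\phi'=v_j'+(l_j-p_j(0))/t^2$, and so $(\varsigma\phi')_+\le|v_j'|$. The Gaussian density satisfies $\varrho(\xi)=\E[g_j1\{w_j>\xi\}]$ for every real $\xi$. Inserting this in (\ref{half}), we find that the bound $(j,l_j)$ contributes at most
\[
1+2\,\E\int_0^\infty|g_j|\,|v_j'(t)|\,1\{p_j(t)<l_j\}\,dt
\]
to $\E N(w)$. By symmetry, an upper bound contributes at most the same expression with $1\{p_j(t)>u_j\}$. Summing over the bounds and using $\sum_j|g_j||v_j'|\le\|g\|\|v'\|$ completes the proof.
\end{proof}

This already gives a bound that is explicit in $\kappa$.

\begin{proposition}\label{crude}
$\E N(w)\le2n+9n^2\sqrt\kappa\,\ln\kappa$.
\end{proposition}

\begin{proof}
By Lemma~\ref{speed}, $\|v'(t)\|$ is at most the sum of $\min\{2R/t,(\sqrt\kappa-1)\mu/t^2\}$ over the bounds with margin $0<\mu\le Rt$. For each bound, integrate the first entry over $[\mu/R,\sqrt\kappa\mu/R]$ and the second over the remaining half-line. The result is $R\ln\kappa+R(1-\kappa^{-1/2})\le\frac32R\ln\kappa$. Thus $L\le3nR\ln\kappa$, and Lemma~\ref{cross} applies.
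\end{proof}

This proof lets every bound move $v$ by a distance of order $\|w\|$. To reach the true exponent, we must show that the coordinates of $v$ cannot all take turns at being that large.

\subsection{A fractional Sobolev norm}

Fix $0<\sigma<\frac12$. For real functions on $\R$ put
\[
\langle F,G\rangle=c_\sigma\iint\frac{(F(x)-F(y))(G(x)-G(y))}{|x-y|^{1+2\sigma}}\,dx\,dy,\qquad [F]^2=\langle F,F\rangle,
\]
with $c_\sigma$ chosen so that $[1_{(0,1)}]=1$. By scaling, $[1_W]=|W|^{1/2-\sigma}$ for a bounded interval $W$. A \emph{step function} is a finite linear combination of such indicators. By Plancherel's theorem, $\langle F,G\rangle$ is a fixed positive multiple of $\int|\xi|^{2\sigma}\hat F\,\overline{\hat G}\,d\xi$. Directly from the definition,
\begin{equation}\label{markov}
F,G\ge0,\quad FG=0\qquad\Longrightarrow\qquad\langle F,G\rangle\le0 .
\end{equation}

For a half-line, the next lemma is the Fourier transform of the classical estimate for the Riesz projection with a power weight \cite{GK}. The Kelvin transform (see \cite{BZ}) carries it to intervals with the same constant. We need intervals because a variable with two bounds can be first fixed, then free, and then fixed again. We include the proof.

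\begin{lemma}\label{angle}
Let $W$ be a bounded interval, and let $F,G$ be step functions with $F=0$ outside $W$ and $G=0$ on $W$. Then $|\langle F,G\rangle|\le\sin(\pi\sigma)[F][G]$.
\end{lemma}

\begin{proof}
By translation and dilation we may take $W=(0,1)$. Since $\sigma<\frac12$, slightly shrinking the intervals of a step function and then mollifying changes it arbitrarily little in $[\,\cdot\,]$. So we may assume $F\in C_c^\infty(0,1)$ and $G\in C_c^\infty(\R\setminus[0,1])$.

Let $k(x)=|x|^{2\sigma-1}$, and for $\Phi\in C_c^\infty(\R\setminus\{0\})$ let $\Phi^*(x)=k(x)\Phi(1/x)$. Substituting $1/x,1/y$ for $x,y$ and expanding the square gives
\begin{align*}
[\Phi^*]^2&=c_\sigma\iint\Big(\frac{\Phi(x)}{k(x)}-\frac{\Phi(y)}{k(y)}\Big)^2\frac{k(x)k(y)}{|x-y|^{1+2\sigma}}\,dx\,dy\\
&=[\Phi]^2+2c_\sigma\int\frac{\Phi(x)^2}{|x|^{2\sigma}}\,dx\int\frac{k(y)-1}{|1-y|^{1+2\sigma}}\,dy .
\end{align*}
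The last integral converges absolutely and changes sign under $y\mapsto1/y$, so it is zero. Hence $\Phi\mapsto\Phi^*$ preserves the inner product. Replacing $F,G$ by $F^*,G^*$, we may assume $F\in C_c^\infty(1,\infty)$ and $G\in C_c^\infty(-\infty,1)$.

The Fourier multiplier $(i\xi)^{2\sigma}=|\xi|^{2\sigma}e^{i\pi\sigma\operatorname{sgn}\xi}$ sends $F$ to a constant multiple of
\[
x\mapsto\int_0^\infty\frac{F(x)-F(x-y)}{y^{1+2\sigma}}\,dy,
\]
which vanishes for $x\le1$. Therefore $\int(i\xi)^{2\sigma}\hat F\,\overline{\hat G}\,d\xi=0$, and
\[
\int|\xi|^{2\sigma}\hat F\,\overline{\hat G}\,d\xi=\int\big(1-\cos(\pi\sigma)e^{i\pi\sigma\operatorname{sgn}\xi}\big)|\xi|^{2\sigma}\hat F\,\overline{\hat G}\,d\xi .
\]
The factor in parentheses has modulus $\sin\pi\sigma$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We now pass to a nonlinear version. Put
\[
\Theta=\Theta(\sigma)=\Big(\frac{1+\sin\pi\sigma}{1-\sin\pi\sigma}\Big)^{1/2}.
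\]

\begin{lemma}\label{reflect}
Let $V$ be a step function.
\begin{enumerate}
\item[\rm(i)] If $W,W'$ are bounded intervals, possibly empty, and $X=1_WV_+-1_{W'}V_-$, then $[2X-V]\le\Theta[V]$.
\item[\rm(ii)] If $V$ equals a constant $\xi$ on an interval of length $1$, then $|\xi|\le\Theta[V]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=V-X$ and $s=\sin\pi\sigma$. Since $X_+Y_-=X_-Y_+=0$, property (\ref{markov}) gives $\langle X,Y\rangle\ge\langle X_+,Y_+\rangle+\langle X_-,Y_-\rangle$. Lemma~\ref{angle} applies to both terms. Property (\ref{markov}) also gives $[X_+]^2+[X_-]^2\le[X]^2$, and likewise for $Y$. Hence
\[
2\langle X,Y\rangle\ge-s\big([X]^2+[Y]^2\big).
\]
This is the same as $(1-s)[X-Y]^2\le(1+s)[X+Y]^2$, which is (i). For (ii), take $W=W'$ to be the given interval. Then $|\xi|=[X]\le\frac12(1+\Theta)[V]\le\Theta[V]$.
\end{proof}

\subsection{The upper bound}

Put $\Lambda=n^2$. The next two lemmas hold for every $w\ne0$.

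\begin{lemma}\label{maximal}
Let $T\le2n$, and let $t_1,\dots,t_T>0$ satisfy $t_{k+1}\le t_k/\Lambda$. Then
\[
\Big(\sum_{j=1}^n\max_{k\le T}v_j(t_k)^2\Big)^{1/2}\le C\,n^{\theta}\ln n\;\|w\| .
\]
\end{lemma}

\begin{proof}
Define $\R^n$-valued step functions $V$ and $X$, zero outside $(0,T)$, by
\[
V=v(t_k),\qquad X=\frac{z(t_k)-z(0)}{t_k}\qquad\text{on }(k-1,k).
\]
Write $[V]^2=\sum_j[V_j]^2$, so that $[MV]\le\rho[V]$. Equation (\ref{fix}) gives
\begin{equation}\label{fixV}
V=M(2X-V)-(I+M)w\,1_{(0,T)} .
\end{equation}

We first describe $X_j$ in terms of $V_j$. Fix $j$, and let $\alpha=(l_j-p_j(0))_+$ and $\alpha'=(u_j-p_j(0))_+$. On $(k-1,k)$, the value of $(X_j)_+$ is the length of
\[
[0,(V_j)_+]\cap[\alpha/t_k,\alpha'/t_k],\qquad\text{where }(V_j)_+\le R .
\]
Call $\xi\in[0,\infty]$ \emph{small} at $k$ if $\xi/t_k\le R/\Lambda$, and \emph{large} at $k$ if $\xi/t_k>R$. If $\xi$ is not small at $k$, it is large at every later index. So the indices at which $\alpha'$ is not small and $\alpha$ is not large form an interval $\mathcal J$ of integers. Outside $\mathcal J$ we have $(X_j)_+\le R/\Lambda$. At each index of $\mathcal J$ other than the first and the last, $\alpha$ is small and $\alpha'$ is large, so $|(X_j)_+-(V_j)_+|\le R/\Lambda$.

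Define a step function $\chi$ on the same unit intervals. Let it be $0$ outside $\mathcal J$, and $1$ on $\mathcal J$ except at the first and last index. At those indices choose $\chi\in[0,1]$ with $(X_j)_+=\chi\,(V_j)_+$. For $0<h<1$ the set $\{\chi>h\}$ is then an interval, up to finitely many points. The negative part is treated in the same way, with $(p_j(0)-u_j)_+$ and $(p_j(0)-l_j)_+$ in place of $\alpha$ and $\alpha'$, and yields a function $\chi'$. Thus
\[
X_j=\int_0^1\big(1_{\{\chi>h\}}(V_j)_+-1_{\{\chi'>h\}}(V_j)_-\big)\,dh+E_j ,
\]
where $E_j$ is a combination of $T$ indicators of unit intervals with coefficients of modulus at most $R/\Lambda$. Lemma~\ref{reflect}(i) and the triangle inequality give
\[
[2X_j-V_j]\le\Theta[V_j]+2TR/\Lambda .
\]
Inserting this in (\ref{fixV}), we obtain
\begin{equation}\label{contract}
(1-\rho\Theta)[V]\le\frac{2\sqrt n\,TR}{\Lambda}+2T^{1/2-\sigma}\|w\|\le C\,n^{1/2-\sigma}\|w\| .
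\end{equation}

It remains to choose $\sigma$. Since $\cos\pi\theta=2\sqrt\kappa/(\kappa+1)$, we have
\[
\Theta(\tfrac12-\theta)=1/\rho .
\]
Moreover $(\ln\Theta)'=\pi/\cos\pi\sigma\ge\pi$. Take $\sigma=\frac12-\theta-\eta$ with $\eta=(\frac12-\theta)/(2\ln n)$. Then $\sigma>0$, $\Theta\le1/\rho$, $n^{1/2-\sigma}\le Cn^\theta$, and $1-\rho\Theta\ge1-e^{-\pi\eta}\ge c/\ln n$. So (\ref{contract}) gives $[V]\le Cn^\theta\ln n\,\|w\|$. Finally, apply Lemma~\ref{reflect}(ii) to each $V_j$.
\end{proof}

\begin{lemma}\label{length}
$L\le C\,n^{1/2+\theta}\ln^2n\;\|w\|$.
\end{lemma}

\begin{proof}
Split $(0,\infty)$ into the grids $\tau\Lambda^{\mathbb Z}$, $1\le\tau<\Lambda$. By (\ref{vprime}),
\[
L\le\sqrt\kappa\int_1^\Lambda\Sigma(\tau)\,\frac{d\tau}{\tau},\qquad
\Sigma(\tau)=\sum_{(j,e)}\ \sum_{t\in\tau\Lambda^{\mathbb Z}}\frac{\mu_{j,e}}{t}\,1\Big\{\frac{\mu_{j,e}}t\le|v_j(t)|\Big\}.
\]
Fix $\tau$ and a bound with $\mu_{j,e}>0$. Exactly one grid point $t_{j,e}$ satisfies $R/\Lambda<\mu_{j,e}/t_{j,e}\le R$, and it contributes at most $|v_j(t_{j,e})|$. Smaller grid points contribute nothing, because $|v_j|\le R$. Larger ones contribute at most $2R/\Lambda$ in total.

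List the distinct points $t_{j,e}$ as $t_1>\dots>t_T$. They satisfy the hypotheses of Lemma~\ref{maximal}, so
\[
\Sigma(\tau)\le2\sum_j\max_k|v_j(t_k)|+4nR/\Lambda\le C\,n^{1/2+\theta}\ln n\;\|w\| .
\]
Integration over $\tau$ multiplies this by $\ln\Lambda=2\ln n$.
\end{proof}

Combining Lemmas~\ref{cross} and~\ref{length} with $\E[\|g\|\|w\|]\le\sqrt2\,n$ proves the upper half of (\ref{main}).

\begin{theorem}\label{upper}
Let $H\succ0$ have condition number at most $\kappa$, and let $w$ be as in {\rm(\ref{law})}. Then for all $f,l,u$,
\[
\E N(w)\le C\,n^{3/2+\theta}\ln^2n .
\]
\end{theorem}

\section{Algorithms}

\textbf{$\bullet$ Cold start.} Suppose the box is bounded and $w=g$. For large $t$ the solution of (\ref{pqp}) is the vertex with $z_j=l_j$ for $g_j>0$ and $z_j=u_j$ for $g_j<0$. Tracking from this vertex solves (\ref{sub}) in $N(g)$ steps.

\medskip\noindent
\textbf{$\bullet$ Warm start.} Given an approximate solution $\hat z$, the procedure of \cite{WYC} constructs $\hat w$ so that $\hat z$ is a strictly complementary solution for the linear term $f+\hat w$. It then follows the segment from $f+\hat w$ to $f$. We keep this starting point and bend the segment once. Passing through a random intermediate point is an idea of \cite{BD,DH}, where three segments are used.

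\begin{algorithm}[h]
\caption{Homotopy with one random bend}\label{alg}
\begin{algorithmic}
\REQUIRE a warm start $(\hat z,\hat w)$ with $\hat w\ne0$;
\ENSURE the solution of (\ref{sub}).
\STATE Put $\tau=\|\hat w\|/\sqrt n$ and draw a standard Gaussian vector $g$;
\STATE Track the solution while the linear term moves from $f+\hat w$ to $f+\tau g$;
\STATE Track the solution while the linear term moves from $f+\tau g$ to $f$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{warm}
If $\operatorname{cond}(H)\le\kappa$, then for all data and every warm start, Algorithm~\ref{alg} almost surely meets no ties and returns the exact solution. Its expected number of steps is at most
\[
\min\big\{C\,n^{3/2+\theta}\ln^2n,\ \ 4n+18n^2\sqrt\kappa\,\ln\kappa\big\}.
\]
\end{corollary}

\begin{proof}
The first segment lies on the ray from $f+\hat w$ in direction $g-\hat w/\tau$. The second, reversed, lies on the ray from $f$ in direction $g$. Both directions satisfy (\ref{law}), so Theorem~\ref{upper} and Proposition~\ref{crude} apply to each segment.

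By (\ref{fix}), the linear term is a piecewise affine function of $p$. So the linear terms for which two coordinates of $p$ lie at bounds form a finite union of polyhedra of dimension at most $n-2$. An open ray with fixed origin and a direction as in (\ref{law}) almost surely misses this set. Similarly, there is almost surely no event at the bend. By continuity, the last affine piece gives the solution at $f$, whether or not that solution is degenerate.
\end{proof}

The algorithm does not need to know $\kappa$. Each step costs $O(n^2)$ operations with the Cholesky updates used in \cite{WYC}.

\section{Worst-case examples}

\subsection{Random directions}

The examples are built on a discrete Hilbert transform. For $0<\vartheta<\frac12$ define $K\in\R^{m\times m}$ by
\[
K_{ij}=\frac{\sin\pi\vartheta}{\pi\,(j-i-\frac12)} .
\]
For $1\le k<m$, let $K^{(k)}$ be its block with $i\le k<j$, and let
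\[
J_k=\begin{pmatrix}0&K^{(k)}\\ (K^{(k)})^T&0\end{pmatrix}\in\R^{m\times m}.
\]
The test vector in the next proof is a classical eigenvector of a shifted Hilbert matrix; see \cite{Rosenblum}. We write $\one$ for the vector of ones.

\begin{lemma}\label{hilbert}
We have $\|K\|\le\sin\pi\vartheta$, and $(I-J_k)^{-1}$ has nonnegative entries. If $\nu$ is a positive integer and $\nu\le k\le m-\nu$, then
\[
\big((I-J_k)^{-1}\one\big)_{k+1}\ge\nu^{\vartheta}.
\]
\end{lemma}

\begin{proof}
The numbers $1/(\pi(h-\frac12))$, $h\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\xi\mapsto ie^{i\xi/2}$ on $(0,2\pi)$. This bounds the norm of the Toeplitz matrix $K$. Since $J_k$ has nonnegative entries and norm less than $1$, the Neumann series gives $(I-J_k)^{-1}\ge0$.

Write $(1-\xi)^{\vartheta-1}=\sum_{h\ge0}\psi_h\xi^h$, so that
\[
0<\psi_h=\frac{\Gamma(h+1-\vartheta)}{\Gamma(1-\vartheta)\,h!}=\prod_{i=1}^h\Big(1-\frac\vartheta i\Big)\le(h+1)^{-\vartheta}.
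\]
By the beta integral and the reflection formula,
\[
\sum_{i\ge0}\frac{\psi_i}{h+i+\frac12}\ \ge\ \sum_{i\ge0}\frac{\psi_i}{h+i+1-\vartheta}
=\int_0^1\xi^{h-\vartheta}(1-\xi)^{\vartheta-1}d\xi=\frac{\pi}{\sin\pi\vartheta}\,\psi_h .
\]
By convexity, the terms with $i\ge\nu$ on the left sum to at most $\sum_{i\ge\nu}(i+\frac12)^{-1-\vartheta}\le\nu^{-\vartheta}/\vartheta$. As $\sin\pi\vartheta\le\pi\vartheta$, it follows that
\begin{equation}\label{subsol}
\psi_h-\frac{\sin\pi\vartheta}{\pi}\sum_{i=0}^{\nu-1}\frac{\psi_i}{h+i+\frac12}\le\nu^{-\vartheta}.
\end{equation}
Define $\Psi\in\R^m$ by $\Psi_{k-h}=\Psi_{k+1+h}=\psi_h$ for $0\le h<\nu$, with all other entries zero. Then $(I-J_k)\Psi\le\nu^{-\vartheta}\one$. Indeed, on the support of $\Psi$ this is (\ref{subsol}), and elsewhere the left side is nonpositive. Multiply by $(I-J_k)^{-1}$ and use $\Psi_{k+1}=1$.
\end{proof}

\begin{theorem}\label{lower}
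For every $\kappa>1$ and all sufficiently large $n$, there is a problem {\rm(\ref{sub})} with a bounded box and $\|H-I\|\le\frac{\kappa-1}{\kappa+1}$ for which
\[
\E N(g)\ge c\,n^{3/2+\theta}/\ln^2n .
\]
\end{theorem}

\begin{proof}
Since decoupled variables may be added, it suffices to treat $n=6m$ with $m$ large. Put
\[
\vartheta=\theta-\frac1{\ln m},\qquad\varepsilon=\tfrac12(\sin\pi\theta-\sin\pi\vartheta)\ge\frac c{\ln m},\qquad\nu=\lfloor m/3\rfloor .
\]

\noindent\textbf{$\bullet$ The problem.} The variables are $z=(x,y,d)$, where $x=(a,b)\in\R^m\times\R^m$ and $y,d\in\R^{2m}$. For an orthogonal matrix $U$ and a small $\eta>0$, consider
\begin{equation}\label{example}
\begin{aligned}
\min\ \ &\tfrac12\|z\|^2-a^TKb-\varepsilon\,y^Tx-\varepsilon\,d^TUx+\sum_{j=1}^m\eta^{2j-1}b_j\\
\text{s.t.}\ \ &0\le a_j\le\eta^{2j-1},\quad0\le b_j\le1,\quad0\le y_j\le1,\quad0\le d_j\le\eta^{2m+1}.
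\end{aligned}
\end{equation}
As $t$ decreases, the $a_j$ will be released and the $b_j$ fixed, one pair at a time. The variables $y$ turn the centered vector $w$ into a force with positive mean, and the variables $d$ record the resulting motion of $x$ as events.

By Lemma~\ref{hilbert}, $\|H-I\|\le\sin\pi\vartheta+2\varepsilon=\frac{\kappa-1}{\kappa+1}$. In particular $\operatorname{cond}(H)\le\kappa$ and $H\succeq I/\kappa$. Write $w=g=(w_x,w_y,w_d)$ and $w'=(w_x,w_y)$. We draw $U$ from the Haar measure, independently of $w$.

\medskip\noindent\textbf{$\bullet$ Separation of scales.} Fix $w$, $U$ and $1\le k\le m$, and let $t_k=\eta^{2k}$. The vector $\zeta=z(t_k)/t_k$ minimizes $\frac12\zeta^TH\zeta+(f/t_k+w)^T\zeta$ over $0\le\zeta\le u/t_k$. Testing its optimality against $0$ and using $f\ge0$ gives $\|\zeta\|\le\kappa\|w\|$.

Now let $\eta\to0$. The scaled upper bounds of $d$, and of $a_j$ with $j>k$, tend to $0$. All other scaled upper bounds tend to $\infty$ and become inactive. For $j\le k$ the scaled cost of $b_j$ tends to $\infty$, which eventually forces $b_j=0$. For $j>k$ it tends to $0$. Passing to the limit in the KKT conditions, we see that $\zeta\to(x^{(k)},y^{(k)},0)$, where $(x^{(k)},y^{(k)})$ is the unique solution of
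\begin{equation}\label{limit}
\begin{aligned}
\min\ \ &\tfrac12\|x\|^2+\tfrac12\|y\|^2-a^TKb-\varepsilon\,y^Tx+w_x^Tx+w_y^Ty\\
\text{s.t.}\ \ &x,y\ge0,\qquad a_j=0\ \ (j>k),\qquad b_j=0\ \ (j\le k).
\end{aligned}
\end{equation}
This solution depends only on $w'$, and $\|x^{(k)}\|\le\kappa\|w'\|$.

The component of $\lambda(t_k)/t_k$ that belongs to $d_i$ tends to $(w_d-\varepsilon Ux^{(k)})_i$. Let $A_{ik}$ be the set of $(w,U)$ for which these limits have strictly opposite signs at $k$ and $k+1$. On $A_{ik}$, for small $\eta$, the variable $d_i$ passes from one bound to the other between $t_{k+1}$ and $t_k$, and so has an event in $(t_{k+1},t_k)$. By Fatou's lemma,
\begin{equation}\label{fatou}
\liminf_{\eta\to0}\ \E_{w,U}N(w)\ge\sum_{k=\nu}^{m-\nu}\ \sum_{i=1}^{2m}\Pr(A_{ik}).
\end{equation}

\noindent\textbf{$\bullet$ Size of the jumps.} Let $\nu\le k\le m-\nu$, and let $\mathcal F$ index the coordinates $a_1,\dots,a_k,b_{k+1},\dots,b_m$ of $x$. The KKT conditions of (\ref{limit}) imply
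\[
y^{(k)}\ge(-w_y)_+,\qquad (I-J_k)\,x^{(k)}_{\mathcal F}\ge\varepsilon\,y^{(k)}_{\mathcal F}-(w_x)_{\mathcal F}.
\]
Taking expectations and using $1/\sqrt{2\pi}>1/3$, we get $(I-J_k)\,\E x^{(k)}_{\mathcal F}\ge\frac\varepsilon3\one$. Lemma~\ref{hilbert} then gives $\E\,b^{(k)}_{k+1}\ge\varepsilon\nu^\vartheta/3$. On the other hand, $b^{(k+1)}_{k+1}=0$.

Let $\mathcal G=\{\|w'\|^2\le8m\}$. The variable $\|w'\|^2$ has mean $4m$ and variance $8m$. Hence $\Pr(\mathcal G^c)\le1/(2m)$ and $\E[\|w'\|1_{\mathcal G^c}]\le\sqrt2$. Since $\nu^\vartheta\ge c\,m^\theta$ and $\varepsilon m^\theta\to\infty$, we obtain for large $m$
\begin{equation}\label{jump}
\E\big[\|x^{(k)}-x^{(k+1)}\|\,1_{\mathcal G}\big]\ge\varepsilon\nu^\vartheta/3-\sqrt2\,\kappa\ge c\,\varepsilon\,m^\theta .
\end{equation}

\noindent\textbf{$\bullet$ Counting events.} Fix $w'\in\mathcal G$, so that $x^{(k)}$ and $x^{(k+1)}$ have norm at most $3\kappa\sqrt m$. Let $P$ be the orthogonal projection onto a two-dimensional subspace containing them. The $i$th row $\omega$ of $U$ is uniform on the unit sphere of $\R^{2m}$. In orthonormal coordinates of the subspace, the law of $\sqrt{2m}\,P\omega$ depends only on $m$ and tends to the standard planar Gaussian. So with probability at least $c$,
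\[
\|P\omega\|\le\frac2{\sqrt m}\qquad\text{and}\qquad|\omega^T(x^{(k)}-x^{(k+1)})|\ge\frac{\|x^{(k)}-x^{(k+1)}\|}{\sqrt m}.
\]
In that case $\varepsilon\omega^Tx^{(k)}$ and $\varepsilon\omega^Tx^{(k+1)}$ both lie in $[-6\kappa,6\kappa]$, where the density of the independent variable $(w_d)_i$ is at least $c$. Thus
\[
\Pr(A_{ik}\mid w')\ge c\,\varepsilon\,m^{-1/2}\|x^{(k)}-x^{(k+1)}\| .
\]
By (\ref{jump}), $\Pr(A_{ik})\ge c\,\varepsilon^2m^{\theta-1/2}$. The sum in (\ref{fatou}) has at least $2m^2/3$ terms, so it is at least $c\,m^{3/2+\theta}/\ln^2m$. Fix $\eta$ so small that $\E_{w,U}N(w)$ exceeds half of this value, and then fix a matrix $U$ for which $\E_wN(w)$ does.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} prove (\ref{main}). We can now answer the question about $\gamma$.

\begin{corollary}\label{pp}
Fix $0<\beta<1$. Among the PP subproblems of {\rm(\ref{bqp})} with $\|Q\|\le\beta\gamma$, the supremum of $\E N(g)$ is
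\[
n^{\frac32+\frac1\pi\arcsin\beta+o(1)}\qquad(n\to\infty).
\]
\end{corollary}

\begin{proof}
Put $\kappa=(1+\beta)/(1-\beta)$. These subproblems have condition number at most $\kappa$, so Theorem~\ref{upper} applies. Conversely, the problem of Theorem~\ref{lower}, multiplied by $\gamma$, is the PP step from the origin for $Q=\gamma(H-I)$ and $r=\gamma f$.
\end{proof}

\subsection{The deterministic direction}

For $\hat z=l=0$, the rule of \cite{WYC} takes $w=\xi_1\one$ with $\xi_1=\delta-\min_jf_j$ and $\delta>0$. The following variant of the doubling constructions in \cite{Murty,MY} shows that good conditioning does not rescue this choice.

\begin{proposition}\label{det}
For every $\kappa>1$ there is an integer $q$ with the following property. For every $m\ge1$, some problem {\rm(\ref{sub})} on the nonnegative orthant of dimension $(q+1)m$ has $\operatorname{cond}(H)\le\kappa$ and at least $2^{m-1}$ events with $0<t<1$ under this rule.
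\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. We first construct a problem (\ref{pqp}) on $\R^m_+$, with $\|H-I\|<\varepsilon$ and some direction $w$, such that $p_m$ has strictly alternating signs at $2^{m-1}+1$ points of $[0,1]$. For $m=1$ take $H=1$ and $f+tw=t-\frac12$.

Suppose such a problem is given. The affine function $\ell(z,t)=z_m+(Hz+f+tw)_m$ equals $|p_m(t)|$ along its path. Choose $\eta>0$ smaller than $|p_m|$ at all the alternation points, and choose a zero of $p_m$ between each two consecutive ones. Add a variable $z_{m+1}\ge0$ and the term
\[
\tfrac12z_{m+1}^2+\tau z_{m+1}(\ell(z,t)-\eta),\qquad\tau>0 .
\]
Then $p_{m+1}=\tau(\eta-\ell(z,t))$. As $\tau\to0$, the Hessian tends to $H\oplus1$ and the solution tends to $(z(t),0)$, so $p_{m+1}(t)/\tau\to\eta-|p_m(t)|$. For small $\tau$, the signs of $p_{m+1}$ therefore alternate at the $2^m+1$ chosen points. This completes the induction.

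Now scale $(f,w)$ so that all $|w_j|\le1$. Add variables $y_{ji}\ge0$ for $1\le j\le m$ and $1\le i\le q$, put $Y_{ji}=y_{ji}+(1-w_j)z_j/q$, and add
\[
\sum_{j,i}\big(\tfrac12Y_{ji}^2+(t-B)Y_{ji}\big)
\]
to the objective. The coefficient of $t$ becomes the sum of all the variables $z_j$ and $y_{ji}$. If $B\ge1$ is large, then for $t\in[0,1]$ the solution has $Y_{ji}=B-t$ and $y>0$, and $z(t)$ and its multipliers are unchanged. The change of variables $(z,y)\mapsto(z,Y)$ is within $2/\sqrt q$ of the identity. So the condition number is at most $\kappa$ for suitable $\varepsilon$ and $q$ depending only on $\kappa$. Finally $\xi_1\ge B\ge1$, so the tracked segment contains all these events.
\end{proof}

\section{Conclusion}

The proximal parameter sets the exponent of the inner homotopy. With a random direction and $\|Q\|\le\beta\gamma$, the worst expected number of steps is $n^{3/2+(\arcsin\beta)/\pi}$ up to logarithmic factors. No fixed ratio $\gamma/\|Q\|$ makes it linear, and every fixed ratio above $1$ makes it subquadratic. The arcsine enters the upper bound as an angle between subspaces of a fractional Sobolev space, and the lower bound through an eigenvalue of the Hilbert matrix.

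These are statements about exact tracking. The proof of Lemma~\ref{cross}, restricted to $t_0\le t\le t_1$ and combined with $\|v'\|\le2R/t$, gives at most $2n+6n\sqrt\kappa\ln(t_1/t_0)$ expected events in that range. Superlinear counts at fixed $\kappa$ therefore require many scales, as in (\ref{example}). Two points remain open. We have not determined the correct power of $\ln n$ in (\ref{main}). Also, example (\ref{example}) uses two-sided bounds, so for the nonnegative orthant only the upper half of (\ref{main}) is proved.

\end{document}
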